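# Multiple relevant change points in functional data: the exact detection boundary in the sup-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in the mean of a functional time series is called relevant if the sup-norm of the jump exceeds a threshold $\Delta>0$. Bastian, Basu and Dette showed that such changes can be recovered when the number of changes is fixed and all jumps, including the irrelevant ones, stay away from zero.

We construct a procedure that keeps their guarantees for up to $o(n/\log n)$ changes, tolerates undetectably small changes, and needs weaker moment, smoothness and mixing conditions. We also determine which jumps can be recognized as relevant. The boundary is described by the sum of the sup-norm ball of radius $\Delta$ and an explicit multiple of the Cameron–Martin ball of the noise. If many jumps are close to the threshold and the segments are longer than every power of $\log n$, our upper bound and a Gaussian lower bound agree up to an arbitrarily small fraction of one standard error.

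## 1 Introduction

A sensor on the knee of a runner records one curve per stride. During a long run the mean curve changes many times, mostly for harmless reasons, and only large changes point to fatigue. Bastian, Basu and Dette (2024), henceforth BBD, therefore proposed to estimate only those change points at which the sup-norm of the jump exceeds a given $\Delta$. Their main result (Theorem 4.2) says that binary segmentation followed by a bootstrap test finds all relevant changes to within $\log n$ observations, and reports no other change with asymptotic probability at least $1-\alpha$.

That theorem assumes a fixed number of changes, at distances proportional to $n$, and it needs every irrelevant change to be detected as well. It also leaves open how far above the threshold a jump must be when it competes with many others.

**Our contribution.** First, we obtain all conclusions of the theorem of BBD, for a new estimator, in a much larger model. The segment lengths only have to be of larger order than $\log n$. Irrelevant jumps may be arbitrarily small, provided that the undetectable ones keep a known distance from the large jumps. The errors need $p>2$ moments instead of four, any positive Hölder exponent, and the mixing condition $\sum_k\phi(k)^{1/2}<\infty$.

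Second, the localization error $\log n$ is replaced by the logarithm of the number of relevant changes. In the model of BBD it is $O_{\mathbb P}(1)$.

Third, and mainly, we find the detection boundary. Suppose that $N$ jumps have size close to $\Delta$, that $J\le N/2$ of them are relevant, and that $w$ is the effective sample size of a jump. Let $\mathcal H$ be the reproducing kernel Hilbert space of the long-run covariance. The deciding quantity is the sup-norm distance from the jump to the ellipsoid
$$\big\{g:\ \sqrt w\,\|g\|_{\mathcal H}\le\sqrt{2\log N}+\sqrt{2\log J}\big\}.$$
Let $J\to\infty$, let the segments be longer than every power of $\log n$, and fix any $\varepsilon>0$. If this distance exceeds $\Delta+\varepsilon/\sqrt w$ for all relevant jumps, our procedure recovers the set of relevant changes. If it is below $\Delta-\varepsilon/\sqrt w$, no procedure does so uniformly, even for independent Gaussian errors. For shorter segments the bounds agree to first order, including the constant. It follows that thresholding the sup-norm of the estimated jumps can lose an arbitrarily large factor.

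**Related literature.** Sup-norm tests for one relevant change are due to Dette, Kokot and Aue (2020), and Bastian (2026) gives a self-normalized version. Bastian and Dette (2025) and Bastian et al. (2025) treat relevant gradual changes and monitoring. The closest result for many changes in functional data is that of Kutta, Dette and Wang (2025). They detect changes at spacings of larger order than $\log n$ for Gaussian errors, and at polynomial spacings under polynomial moments. They allow nonstationary errors, but do not decide whether a change is relevant. Bücher and Decker (2026) control the family-wise error over the coordinates of a high-dimensional functional series. To our knowledge, no earlier work gives a detection boundary for multiple relevant changes in the sup-norm.

Several of our tools are borrowed. The segmentation follows the narrowest-over-threshold principle (Baranowski et al., 2019; Kutta et al., 2025), applied to M-estimators in the spirit of Catoni (2012). Counting only hypotheses near their boundary is an idea from the testing of moment inequalities (Hansen, 2005). In the scalar Gaussian sequence model, the threshold $\sqrt{2\log N}+\sqrt{2\log J}$ appears in Butucea et al. (2018), and Abraham et al. (2024) find a normal limit for the risk at the boundary. Testing convex hypotheses by linear functionals is classical (see Goldenshluger et al., 2015). Our critical values rest on an argument of Talagrand (1984), which is closely related to the clustering theorem of Goodman (1988). Gaussian approximations in Banach spaces with relative error go back to Bentkus (1987); see also Kuchibhotla et al. (2021).

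## 2 Relevant change points in functional data

We write $\|f\|$ for the sup-norm, $[f]_\vartheta$ for the Hölder seminorm of order $\vartheta$, and $\|f\|_\vartheta=\|f\|+[f]_\vartheta$. Intervals $(a,b]$ are sets of integers. We observe the $C([0,1])$-valued variables
$$X_j=\mu_i+\epsilon_j,\qquad j\in(k_{i-1},k_i],\quad i=1,\dots,m+1,$$
where $0=k_0<\dots<k_{m+1}=n$. The segment lengths are $\ell_i=k_i-k_{i-1}$ and the jumps are $\delta_i=\mu_{i+1}-\mu_i\ne0$. Everything except $\Delta$ may depend on $n$. The target is
$$S_{\rm rel}=\{k_i:i\in\mathcal R\},\qquad \mathcal R=\{i:\|\delta_i\|>\Delta\}.$$

The user chooses a level $\alpha\in(0,1)$ and three sequences:

- $\rho\to\infty$, such that $\rho\log n$ is a lower bound for the segment lengths;
- an integer $h\in[\rho\log n,n]$, the largest number of curves used on one side of a change;
- $\eta\to0$, such that $\eta\rho^\gamma\to\infty$ for every $\gamma>0$.

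One may always take $\eta=1/\log\rho$. If $\rho$ grows faster than every power of $\log n$, one may take $\eta=1/\log n$. Put
$$B=\rho^{1/32},\qquad \zeta=B\sqrt{\log n},\qquad L=\lceil B^4\rceil,\qquad \psi(u)=B\tanh(u/B).$$
For an interval $I$, let $\hat\mu_I(t)$ be the unique root $u$ of $\sum_{j\in I}\psi(X_j(t)-u)=0$.

**Step 1** locates the large changes and estimates their jumps. **Step 2** decides which of them are relevant. If Step 1 gives no candidate, or if a quantity below is undefined, the output is the empty set.

### 2.1 A first segmentation

We say that $(a,b]$ *straddles* $k$ if $a<k<b$.

**Algorithm 1.**

1. Call $(k-u,k+u]\subset(0,n]$ *significant* if $u\ge\zeta^2$ and $\sqrt u\,\|\hat\mu_{(k,k+u]}-\hat\mu_{(k-u,k]}\|>\zeta$.
2. Retain a shortest significant interval, delete all that meet it, and repeat. List the retained intervals from left to right as $(a_r,b_r]$, $1\le r\le\hat m$. Put $a_0=b_0=0$ and $a_{\hat m+1}=b_{\hat m+1}=n$.
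3. With $u_0=\lceil\zeta^2\rceil$, call $(a_r,b_r]$ a *candidate* if $b_r-a_r\le\frac12\rho\log n$ and $\|\hat\mu_{(b_r,b_r+u_0]}-\hat\mu_{(a_r-u_0,a_r]}\|>2\Delta/3$.
4. For a candidate, let $e^+=a_{r+1}$ if $b_{r+1}-a_{r+1}\le B^{-4}(a_{r+1}-b_r)$, and $e^+=n$ otherwise. Let $e^-=b_{r-1}$ if $b_{r-1}-a_{r-1}\le B^{-4}(a_r-b_{r-1})$, and $e^-=0$ otherwise. Define the windows
$$\hat I^-=((b_r-h)\vee e^-,\,a_r],\qquad \hat I^+=(b_r,\,(a_r+h)\wedge e^+],$$
and put $\hat\delta=\hat\mu_{\hat I^+}-\hat\mu_{\hat I^-}$ and $\hat w=(|\hat I^-|^{-1}+|\hat I^+|^{-1})^{-1}$.
5. Let $\hat t$ maximize $|\hat\delta|$, and let $\hat s$ be the sign of $\hat\delta(\hat t)$. Let $\bar V$ be the average of $\tanh(X_j-\hat\mu_{\hat I^+})$ over $\hat I^+$, and put
$$V_j=\hat s\,\big\{\tanh(X_j-\hat\mu_{\hat I^+}+\hat\delta/2)-\bar V\big\}(\hat t).$$
The location $\hat k$ of the candidate minimizes $\sum_{j=a_r+1}^kV_j$ over $a_r<k<b_r$.

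### 2.2 Selecting the relevant change points

Let $c(s,t)=\lim_{l\to\infty} l^{-1}{\rm Cov}\big(\sum_{j\le l}\epsilon_j(s),\sum_{j\le l}\epsilon_j(t)\big)$, and let $\mathcal H$ be its reproducing kernel Hilbert space. Let $\mathcal V$ be the set of signed measures on $[0,1]$ with total variation at most one. Write $\nu(f)=\int f\,d\nu$ and $\sigma^2(\nu)=\iint c\,d\nu\,d\nu$.

The unit ball of $\mathcal H$ is a compact convex subset of $C([0,1])$ with support function $\sigma$. Hence, by the Hahn–Banach theorem,
$$d(f,r):=\min_{\|g\|_{\mathcal H}\le r}\|f-g\|=\max_{\nu\in\mathcal V}\{\nu(f)-r\sigma(\nu)\},\qquad r\ge0.\tag{2.1}$$
This function is 1-Lipschitz in $f$. In $r$ it is nonincreasing and Lipschitz with constant $\sigma_{\max}=\max_tc(t,t)^{1/2}$. We measure the strength of a jump by
$$\Gamma(\delta,w,z)=\sqrt w\,\big\{d(\delta,z/\sqrt w)-\Delta\big\}.$$
For $z=0$ this is the familiar quantity $\sqrt w(\|\delta\|-\Delta)$.

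Let $\Pi_D$ denote linear interpolation at the points $0,1/D,\dots,1$. With $\chi_k^2$ a chi-squared variable with $k$ degrees of freedom, define $x_D(N)$ for $N\ge1$ by
$$\mathbb P\big(\chi_{D+2}>x_D(N)\big)=\frac{2^{-D}\alpha}{N\log(eN)}.$$

**Algorithm 2.**

1. Cut each window $\hat I^+$, starting from its left end, into blocks of length $L$, and drop the remainder. For each block compute $L^{-1/2}\sum_j\psi(X_j-\hat\mu_{\hat I^+})$. Call these functions $\hat\Xi_1,\dots,\hat\Xi_Q$.
2. Let $\hat G=Q^{-1/2}\sum_q\xi_q\hat\Xi_q$ with independent standard normal multipliers $\xi_q$. Let $\hat c$ be its covariance given the data, and define $\hat\sigma$ and $\hat\Gamma$ from $\hat c$. With $\mathbb E^*$ the expectation given the data, put
$$\hat b_D=2\,\mathbb E^*\max_{0\le k\le\lceil\rho\rceil}\big|(\hat G-\Pi_D\hat G)(k/\lceil\rho\rceil)\big|.$$
3. Let $\hat N$ be the number of candidates with $\sqrt{\hat w}\,\big|\|\hat\delta\|-\Delta\big|\le\zeta$, or $1$ if there is none. Put $\hat x_D=x_D(\hat N)$.
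4. Select a candidate if, for some integer $1\le D\le\log\rho$,
$$\hat\Gamma(\hat\delta,\hat w,\hat x_D)>\hat b_D+\eta\,\hat x_D.\tag{2.2}$$
The estimator $\hat S_{\rm rel}$ consists of the locations of the selected candidates.

By (2.1), evaluating the left side of (2.2) is a convex problem in $Q$ variables.

## 3 Two examples

In this section the kernel $c$ is fixed.

### 3.1 Brownian errors

For $c(s,t)=s\wedge t$, we have $\Gamma(\delta,w,z)>0$ exactly if
$$w\cdot\inf\Big\{\int_0^1g'(t)^2\,dt:\ g(0)=0,\ \|g-\delta\|\le\Delta\Big\}>z^2.$$
So the strength of a jump is the energy of the taut string in the tube of radius $\Delta$ around it.

### 3.2 Jumps of a fixed shape

Let $\|f\|=\Delta$ and $\delta=sf$ with $s>1$. Define
$$\sigma_*(f)=\min\{\sigma(\nu):\nu\in\mathcal V,\ \nu(f)=\Delta\},\qquad \sigma^*(f)=\max\{c(t,t)^{1/2}:|f(t)|=\Delta\}.$$
The set $\mathcal V$ is weak-* compact and $\sigma$ is continuous on it. As $r\to0$, every limit point of the maximizers in (2.1) satisfies $\nu(f)=\Delta$. Therefore $d(f,r)=\Delta-r\sigma_*(f)+o(r)$. Since $d(sf,r)=s\,d(f,r/s)$, we get for $z/\sqrt w\to0$
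$$\Gamma(\delta,w,z)=\sqrt w(\|\delta\|-\Delta)-z\,\sigma_*(f)+o(z).\tag{3.1}$$

For comparison, suppose we are given independent estimates $\delta_i+G_i/\sqrt w$ of $N$ jumps, where the $G_i$ are centered Gaussian with covariance $c$. Let one jump equal $\delta$ and the others equal $f$. The largest norm among the latter estimates is at least $\Delta+(\sigma^*(f)\sqrt{2\log N}-o_{\mathbb P}(1))/\sqrt w$. The relevant estimate has norm $\|\delta\|+O_{\mathbb P}(w^{-1/2})$. Thus any common threshold for the norms pays the constant $\sigma^*(f)$, whereas Theorem 4.2 and (3.1) give $\sigma_*(f)$.

The two constants agree if $|f|$ has a single maximum. In general their ratio is unbounded. For $c(s,t)=1+v^2(s\wedge t)$ with $v>0$ and $f(t)=\Delta\cos(\pi t)$, we have $\sigma^*(f)\ge1$. The measure with mass $1/2$ at $0$ and mass $-1/2$ at $1$ shows that $\sigma_*(f)\le v/2$.

## 4 Theoretical analysis

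In the following assumptions, $K$, $p\in(2,4]$, $\theta\in(0,1]$ and $\phi$ do not depend on $n$. The algorithms do not use them.

- **(A1)** For each $n$, the sequence $(\epsilon_j)_{j\ge1}$ is centered and strictly stationary.
- **(A2)** $\mathbb E\|\epsilon_1\|^p\le K$.
- **(A3)** $\mathbb E\,[\epsilon_1]_\theta^2\le K$.
- **(A4)** The $\phi$-mixing coefficients of $(\epsilon_j)$ are bounded by a nonincreasing sequence $\phi$ with $\sum_k\phi(k)^{1/2}<\infty$.
- **(A5)** $\min_i\ell_i\ge\rho\log n$.
- **(A6)** If $\|\delta_i\|\ge\Delta/2$ and $k_j$ is an adjacent change point with $|k_j-k_i|<h$, then $k_j$ is *visible*, meaning that $(\ell_j\wedge\ell_{j+1})\|\delta_j\|^2\ge\rho^{1/2}\log n$.

The results hold along every sequence of such models, and are therefore uniform. The letter $C$ denotes constants depending only on $K,p,\theta,\phi,\Delta$ and $\alpha$.

**Theorem 4.1 (localization).** *Assume (A1)–(A6). For large $n$ there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-4/n$ on which every candidate straddles exactly one change point, and every $k_i$ with $\|\delta_i\|\ge3\Delta/4$ is straddled by exactly one candidate. The location $\hat k_i$ of this candidate satisfies*
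$$\mathbb P\big(\Omega\cap\{|\hat k_i-k_i|\ge r\}\big)\le Ce^{-r/C},\qquad r\ge1.$$
*In particular, $\max_{i\in\mathcal R}|\hat k_i-k_i|=O_{\mathbb P}(\log(|\mathcal R|+2))$.*

On $\Omega$ we give each candidate the index of the change it straddles, and let $\hat{\mathcal R}$ be the set of selected indices. Events involving $\hat{\mathcal R}$ are understood as subsets of $\Omega$. Put
$$w_i=\Big(\frac1{\ell_i\wedge h}+\frac1{\ell_{i+1}\wedge h}\Big)^{-1},\qquad\Gamma_i(z)=\Gamma(\delta_i,w_i,z).$$
A change is *critical* if $\sqrt{w_i}\,\big|\|\delta_i\|-\Delta\big|\le2\zeta$. Let $N$ be the number of critical changes, and let $N_0$ be the size of
$$\mathcal N_0=\{i:0\le\sqrt{w_i}(\Delta-\|\delta_i\|)\le\zeta/2\}.$$
We write $\Phi=1-\bar\Phi$ for the standard normal distribution function.

**Theorem 4.2 (selection).** *Assume (A1)–(A6).*

*(i) We have $\liminf_n\mathbb P(\hat{\mathcal R}\subset\mathcal R)\ge1-\alpha$. The probability tends to one if $N_0=0$ for large $n$, or if $N_0\to\infty$.*

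*(ii) With probability tending to one, $\hat{\mathcal R}$ contains all relevant changes that are not critical. Moreover, let $\mathcal J$ be a nonrandom set of $J\ge1$ critical relevant changes, and put*
$$z=\sqrt{2\log N}+\sqrt{2\log J},\qquad\underline\Gamma(y)=\min_{i\in\mathcal J}\Gamma_i(z+y)-2\eta z.$$

- *(a) If $\underline\Gamma(0)\to\infty$, then $\mathbb P(\mathcal J\subset\hat{\mathcal R})\to1$.*
- *(b) If $J\to\infty$ and $\liminf\underline\Gamma(0)>0$, then $\mathbb P(\mathcal J\subset\hat{\mathcal R})\to1$.*
- *(c) If $J=1$, $N\to\infty$ and $\liminf\underline\Gamma(y)>0$ for a fixed $y\in\mathbb R$, then $\liminf\mathbb P(\mathcal J\subset\hat{\mathcal R})\ge\Phi(y)$.*

The converse holds for every shape of the jump. Let $\delta$ satisfy $\|\delta\|>\Delta$, and take integers
$$\ell,\ell'\in[\rho\log n,h]\cup[h+\rho\log n,\infty),\qquad1\le J\le N/2,\qquad N(\ell+\ell')\le n-\rho\log n.$$
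All of these may depend on $n$. Put $w=(1/(\ell\wedge h)+1/(\ell'\wedge h))^{-1}$, and define $z$ as above.

Let $\mathcal M$ be the set of mean sequences that satisfy (A5) and (A6), have $N$ critical changes with $N_0=N-J$, and have exactly $J$ relevant changes, each with jump $\delta$ and adjacent segments of lengths $\ell,\ell'$. With $d_H$ the Hausdorff distance, the best uniform probability of recovery over all estimators $\tilde S$ is
$$\pi_n=\sup_{\tilde S}\inf_{\mathcal M}\mathbb P\big(d_H(\tilde S,S_{\rm rel})<\rho\log n\big).$$

**Theorem 4.3 (lower bound).** *Let the errors be independent and Gaussian and satisfy (A1)–(A3). Suppose that $\Gamma(\delta,w,a)\le0$ for some $0\le a=O(\sqrt{\log n})$. Then, for large $n$ and independent standard normal $\xi_q$,*
$$\pi_n\le\mathbb P\Big(a+\min_{q\le J}\xi_q>\max_{J<q\le N}\xi_q\Big).\tag{4.1}$$
*In particular:*

- *(a) If $N$ and $a$ are bounded, then $\limsup\pi_n<1$.*
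- *(b) If $J\to\infty$ and $\limsup\Gamma(\delta,w,z)<0$, then $\pi_n\to0$.*
- *(c) If $J=1$, $N\to\infty$ and $\Gamma(\delta,w,z+y)\le0$ for a fixed $y$, then $\limsup\pi_n\le\Phi(y)$.*

**Remark 4.1.**

(a) The assumptions of BBD imply (A1)–(A6) with $\rho=\log n$ and $h=n$. In their model, only jumps of size exactly $\Delta$ are critical for large $n$. So Theorem 4.1, Theorem 4.2(i) and the first sentence of Theorem 4.2(ii) give all assertions of their main theorem for our estimator, with localization error $O_{\mathbb P}(1)$. Since $\Gamma_i(z)\ge\sqrt{w_i}(\|\delta_i\|-\Delta)-z\sigma_{\max}$, part (ii)(a) also covers their local alternatives $\sqrt n(\|\delta_i\|-\Delta)\to\infty$.

(b) On $\mathcal M$ we have $N_0\to\infty$ whenever $N\to\infty$, so false selections have vanishing probability. Parts (b) and (c) of Theorems 4.2 and 4.3 therefore match, up to the term $2\eta z$ and an arbitrarily small constant in $\Gamma$. That term is always $o(z)$. It is $o(1)$ for $\eta=1/\log n$.

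(c) If $h\le\min_i\ell_i$, then (A6) is void and the jumps are arbitrary. If all changes are visible, one may take $h=n$ and use the full segments. Theorem 4.3 allows $\ell,\ell'>h$, so the truncation at $h$ in $w_i$ cannot be avoided. The reason is that an undetectable change may sit at distance $h$ from a large one.

(d) For bounded $N$ our rule is conservative and we claim only the optimal rate, whereas the test of BBD has exact asymptotic level when all jumps have size $\Delta$. The exponents in $B$ and $L$ were chosen to simplify the proofs, and we make no claim about finite samples.

## References

- Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.
- Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.
- Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Stat. Soc. B* 81.
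- Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.
- Bastian, P., Basu, R. and Dette, H. (2024). Multiple change point detection in functional data with applications to biomechanical fatigue data. arXiv:2312.11108.
- Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.
- Bastian, P., Kutta, T., Basu, R. and Dette, H. (2025). Monitoring time series for relevant changes. arXiv:2509.01756.
- Bentkus, V. (1987). Large deviations in Banach spaces. *Theory Probab. Appl.* 31.
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Bücher, A. and Decker, C. (2026). Simultaneous change-point inference for high-dimensional functional time series. arXiv:2609.05077.
- Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.
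- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *Ann. Statist.* 48.
- Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* 9.
- Goodman, V. (1988). Characteristics of normal samples. *Ann. Probab.* 16.
- Hansen, P. R. (2005). A test for superior predictive ability. *J. Bus. Econom. Statist.* 23.
- Kuchibhotla, A., Mukherjee, S. and Banerjee, D. (2021). High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli* 27.
- Kutta, T., Dette, H. and Wang, S. (2025). Multiscale change point detection for functional time series. arXiv:2511.06870.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
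- Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.* 28.
- Talagrand, M. (1984). Sur l'intégrabilité des vecteurs gaussiens. *Z. Wahrsch. Verw. Gebiete* 68.

## 5 Appendix

Throughout, $n$ is large. We write $\mathbb E_l$ for the conditional expectation given $\epsilon_1,\dots,\epsilon_l$, with $\mathbb E_l=\mathbb E$ for $l\le0$, and put $\phi(0)=1$. By (A4), the conditional law $P_l$ and the unconditional law $P$ of $(\epsilon_j)_{j\ge l+k}$ satisfy
$$\int d|P_l-P|\le2\phi(k)\quad\text{almost surely.}\tag{5.1}$$

### 5.1 Proof of Theorem 4.1

**Lemma 5.1.** *Let $R_j$ be a fixed function of $\epsilon_j$, or of the $j$th of a sequence of consecutive blocks of errors of equal length. Suppose that $R_j$ takes values in $C([0,1])$ or $C([0,1]^2)$, and that $\mathbb ER_j=0$, $\|R_j\|\le b$ and $\mathbb E\|R_j\|_{\theta/2}^2\le v^2$. Then, for every interval $I$ and $x\ge1$,*
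$$\mathbb P\Big(\max_{I'\subset I}\Big\|\sum_{j\in I'}R_j\Big\|>C\big(vx\sqrt{|I|}+bx^2\big)\Big)\le e^{-x^2},$$
*where the maximum is over subintervals.*

*Proof.* We use Theorem 3 of Samson (2000). Let $(U_j)$ have $\phi$-mixing coefficients bounded by $\phi$, and let $Z=\sup_g|\sum_jg(U_j)|$ for a countable class of functions bounded by $b$. With $V=\sum_j\mathbb E\sup_gg(U_j)^2$, the theorem gives
$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\{-C^{-1}\min(t/b,\,t^2/V)\},$$
where $C$ depends only on $\sum\phi(k)^{1/2}$. Take $U_j=(j,R_j)$ and the functions $(j,R)\mapsto\mathbf 1_{I'}(j)R(t)$ with rational $t$. It remains to show that $\mathbb EZ\le Cv\sqrt{|I|}$.

Let $|\cdot|$ be the norm of the Sobolev–Slobodeckij space $W^{\theta/4,q}$ with $q=16/\theta$. Then $\|f\|\le C|f|$ and $|f|\le C\|f\|_{\theta/2}$. This space is isometric to a subspace of an $L^q$-space. Hence martingale differences in it satisfy $\mathbb E|\sum d_j|^2\le(q-1)\sum\mathbb E|d_j|^2$ (Pinelis, 1994).

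By (5.1) and the Cauchy–Schwarz inequality,
$$|\mathbb E_{j-k}R_j|^2\le2\phi(k)\big(\mathbb E_{j-k}|R_j|^2+\mathbb E|R_j|^2\big).$$
In the case of blocks, we condition here on the first $j-k$ blocks. Now write $R_j=\sum_{k\ge0}(\mathbb E_{j-k}-\mathbb E_{j-k-1})R_j$. For fixed $k$, the summands are martingale differences in $j$ with second moment at most $C\phi(k)v^2$. Doob's inequality and summation over $k$ give the claim. ∎

**The good event.** Let $W_j=\min\{1,(\|\epsilon_j\|+2)^2/B^2\}$. Then $\mathbb EW_j^2\le\mathbb EW_j\le CB^{-2}$, and
$$1-W_j\le\psi'(\epsilon_j(t)-u)\le1\qquad\text{for }|u|\le2.\tag{5.2}$$
Thus $u\mapsto\mathbb E\psi(\epsilon_1(t)-u)$ has slope at most $-1/2$ on $[-2,2]$. Its value at zero is $O(1/B)$, because $|\psi(u)-u|\le\min(|u|,u^2/B)$. Its root $\beta(t)$ therefore satisfies $\|\beta\|\le C/B$ and, by (A3), $[\beta]_\theta\le C$. The variables
$$Y_j=\psi(\epsilon_j-\beta)$$
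are centered, with $\|Y_j\|\le B$ and $\mathbb E\|Y_j\|_\theta^2\le C$.

Denote averages over $I$ by $\bar Y_I$ and $\bar W_I$. Cut $I$ into blocks as in Algorithm 2, put $\Xi=L^{-1/2}\sum Y_j$ on each block, and let $\tilde c_I$ be the average of the functions $\Xi\otimes\Xi$. Let $\Omega$ be the event that
$$\|\bar Y_I\|\le C\sqrt{\frac{\log n}{|I|}},\qquad\bar W_I\le\frac C{B^2},\qquad\Big\|\frac1{|I|}\sum_{j\in I}\tanh\epsilon_j-\mathbb E\tanh\epsilon_1\Big\|\le\frac CB\tag{5.3}$$
for all $I\subset(0,n]$ with $|I|\ge\zeta^2$, and that
$$\|\tilde c_I-\mathbb E\,\Xi\otimes\Xi\|\le C/B\qquad\text{whenever }|I|\ge\tfrac12\rho\log n.\tag{5.4}$$
Lemma 5.1 with $x^2=3\log n$ gives $\mathbb P(\Omega)\ge1-4/n$. For (5.4) it is applied with $b=CB^6$, $v=CB^5$ and at least $B^{28}(\log n)/C$ blocks.

Suppose that $I$ lies in the $i$th segment and $|I|\ge\zeta^2$. The map $u\mapsto|I|^{-1}\sum_{j\in I}\psi(\epsilon_j(t)-\beta(t)-u)$ has value $\bar Y_I(t)$ at zero. On $\Omega$, by (5.2), its slope on $[-1,1]$ lies in $[-1,-1+CB^{-2}]$. Hence
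$$\|\hat\mu_I-\mu_i-\beta-\bar Y_I\|\le CB^{-2}\|\bar Y_I\|,\qquad\|\hat\mu_I-\mu_i-\beta\|\le C\sqrt{\log n/|I|}.\tag{5.5}$$
The bias $\beta$ is the same on all segments, so it cancels in every estimated jump.

Define the deterministic windows
$$I_i^-=(k_i-(\ell_i\wedge h),\,k_i],\qquad I_i^+=(k_i,\,k_i+(\ell_{i+1}\wedge h)].$$

**Lemma 5.2.** *On $\Omega$, every candidate straddles exactly one $k_i$, and $\|\delta_i\|\ge\Delta/2$. Every change with $\|\delta_i\|\ge3\Delta/4$ has exactly one candidate. For every candidate, $\hat I_i^\pm$ arises from $I_i^\pm$ by removing at most $B^{-4}|I_i^\pm|$ indices at each end.*

*Proof.* By (5.5), every significant interval straddles a change. For a visible $k_i$ put $u_i=\lceil4\zeta^2/(\|\delta_i\|\wedge1)^2\rceil$, so that
$$u_i\le5B^{-14}(\ell_i\wedge\ell_{i+1}).$$
By (5.5), the interval $(k_i-u_i,k_i+u_i]$ is significant. Some retained interval of length at most $2u_i$ therefore meets it. This interval cannot reach another change, so it straddles $k_i$. It is the only such interval, as retained intervals are disjoint. By (A5), every change with $\|\delta_i\|\ge\Delta/2$ is visible, and then $u_i\le CB^{-30}\rho\log n$.

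A retained interval of length at most $\frac12\rho\log n$ straddles exactly one $k_i$. The two flanking intervals in item 3 of Algorithm 1 lie in the segments adjacent to $k_i$. By (5.5), the norm computed there is $\|\delta_i\|+O(1/B)$. This proves the first two claims.

By symmetry it suffices to treat the right window of a candidate $(a_r,b_r]$. Its left endpoint satisfies $0<b_r-k_i\le2u_i$. Also $k_i+h-2u_i\le a_r+h<k_i+h$. For the right endpoint there are three cases.

- If $i=m$, then $r=\hat m$ and $e^+=n$. The claim follows.
- If $i<m$ and $\ell_{i+1}<h$, then $k_{i+1}$ is visible by (A6). The next retained interval straddles it and has length at most $10B^{-14}\ell_{i+1}$. Hence $e^+=a_{r+1}$ and $0<k_{i+1}-e^+\le10B^{-14}\ell_{i+1}$.
- If $i<m$ and $\ell_{i+1}\ge h$, we only need to consider $e^+=a_{r+1}<a_r+h$. Then $b_{r+1}>k_{i+1}\ge k_i+h$ and $b_{r+1}-a_{r+1}\le B^{-4}h$. So $e^+\ge k_i+h-B^{-4}h$. ∎

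It remains to bound the localization error. On $\Omega$, by (5.3) and (5.5), the norms of $\hat\mu_{\hat I_i^+}-\mu_{i+1}$, $\hat\delta_i-\delta_i$ and $\bar V-\mathbb E\tanh\epsilon_1$ are $O(1/B)$. Since $\tanh$ is odd and increasing, for $k_i<j\le b_r$ we get
$$V_j\ge\tanh(\hat s\epsilon_j(\hat t)+\Delta/5)-\hat s\,(\mathbb E\tanh\epsilon_1)(\hat t)-C/B.$$
By (A2) and Markov's inequality, there is $\kappa_0\ge1/C$ such that
$$\mathbb E\tanh(s\epsilon_1(t)+\Delta/5)-\mathbb E\tanh(s\epsilon_1(t))\ge2\kappa_0\qquad\text{for all }t\text{ and }s=\pm1.$$
Let $R_j^s$ be the centered version of $\tanh(s\epsilon_j+\Delta/5)$. If $\hat k_i=k_i+v$ with $v>0$, then $\sum_{j=k_i+1}^{k_i+v}V_j\le0$. Hence
$$\max_{s=\pm1}\Big\|\sum_{j=k_i+1}^{k_i+v}R_j^s\Big\|\ge\kappa_0v.$$
By Lemma 5.1, this happens for some $v\in[2^lr,2^{l+1}r]$ with probability at most $C\exp(-2^lr/C)$. Sum over $l\ge0$. The case $\hat k_i<k_i$ is symmetric. A union bound over $\mathcal R$ gives the last assertion. ∎

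### 5.2 Preliminary steps for the proof of Theorem 4.2

Put
$$\lambda=B^{1-p/2}\ge1/B,\qquad\tau=\lambda^{\theta/22}.$$
As $\tau$ is a negative power of $\rho$, we have $\tau/\eta\to0$ and $\tau\log\rho\to0$.

For a centered real function $F(\epsilon_j)$, the covariance at lag $k$ is at most $2\phi(k)^{1/2}\mathbb EF^2$ in absolute value. Thus
$$\text{the long-run standard deviation of }F(\epsilon_j)\text{ is at most }C(\mathbb EF^2)^{1/2}.\tag{5.6}$$
Let $G$ be the centered Gaussian process with covariance $c$. By (5.6), $\sigma_{\max}\le C$ and ${\rm Var}(G(s)-G(t))\le C|s-t|^{2\theta}$. Kolmogorov's criterion and Gaussian concentration give
$$\mathbb P(\|G\|_{\theta/2}>Cx)\le e^{-x^2},\qquad x\ge1.\tag{5.7}$$
We also use the elementary bounds
$$\|f-\Pi_Df\|\le D^{-\vartheta}[f]_\vartheta,\qquad[\Pi_Df]_\vartheta\le3[f]_\vartheta,\qquad\|f-\Pi_Df\|_{\theta/2}\le CD^{-\theta/2}[f]_\theta.\tag{5.8}$$
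In particular, $b_D:=2\mathbb E\|G-\Pi_DG\|\le CD^{-\theta/2}$. The next lemma is a version of the argument of Talagrand (1984).

**Lemma 5.3.** *For all $x\ge0$ and $D\ge1$, we have $\mathbb P(d(G,x)>b_D)\le\mathbb P(\chi_{D+2}>x)$.*

*Proof.* Let $G'$ be the conditional expectation of $G$ given its values at the $D+1$ nodes, and let $G''=G-G'$. These processes are independent, and their reproducing kernel spaces $\mathcal H'$ and $\mathcal H''$ are orthogonal complements in $\mathcal H$. The variable $\|G'\|_{\mathcal H}^2$ is chi-squared with at most $D+1$ degrees of freedom.

Since $G-\Pi_DG=G''+(G'-\Pi_DG')$, Jensen's inequality gives $\mathbb E\|G''\|\le b_D/2$. So $\mathbb P(\|G''\|\le b_D)\ge1/2$. By the inequality of Borell (1975), a set of Gaussian measure at least $1/2$, enlarged by the ball of radius $r$ of the reproducing kernel space, has measure at least $\Phi(r)$. Hence
$$R=\inf\{\|g\|_{\mathcal H}:g\in\mathcal H'',\ \|G''-g\|\le b_D\}$$
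satisfies $\mathbb P(R>r)\le\bar\Phi(r)\le\mathbb P(\chi_1>r)$. It is independent of $G'$, and $\|G'\|_{\mathcal H}^2+R^2\le x^2$ implies $d(G,x)\le b_D$. ∎

Next we use Gordin's martingale decomposition. Put $g_j=\sum_{k\ge1}\mathbb E_jY_{j+k}$. By (5.1), $\|g_j\|\le CB$.

**Lemma 5.4.** *For $L\le l\le2L$, let $S=\sum_{j=a+1}^{a+l}Y_j$ and $M=S+g_{a+l}-g_a$. Then $\mathbb E_aM=0$, $\|M\|\le CB^5$ and*
$$\|\mathbb E_a[S\otimes S]-lc\|+\|\mathbb E_a[M\otimes M]-lc\|\le Cl\lambda.$$

*Proof.* The first two claims are immediate. For $\nu\in\mathcal V$, put $y_j=\nu(Y_j)$ and let $\sigma_Y(\nu)$ be its long-run standard deviation. For $a<j\le j'$, two applications of (5.1) give
$$|\mathbb E_ay_jy_{j'}-\mathbb Ey_jy_{j'}|\le CB^2\min\{\phi(j-a),\phi(j'-j)\}.$$
Monotonicity of $\phi$ gives $k\phi(k)^{1/2}\le C$, so $\sum k\phi(k)<\infty$. Consequently $|\mathbb E_a\nu(S)^2-\mathbb E\nu(S)^2|\le CB^2$ and $|\mathbb E\nu(S)^2-l\sigma_Y^2(\nu)|\le CB^2$.

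Moreover, $\|Y_1-\epsilon_1\|\le C/B+\lambda\|\epsilon_1\|^{p/2}$. By (5.6) this gives $|\sigma_Y(\nu)-\sigma(\nu)|\le C\lambda$. Since $B/\sqrt l\le\lambda$, both $(\mathbb E_a\nu(S)^2/l)^{1/2}$ and $(\mathbb E_a\nu(M)^2/l)^{1/2}$ equal $\sigma(\nu)+O(\lambda)$. Polarization completes the proof. ∎

For a candidate put $\hat Z_i=\sqrt{\hat w_i}(\hat\delta_i-\delta_i)$.

**Lemma 5.5.** *On $\Omega$, every candidate satisfies $1-2B^{-4}\le\hat w_i/w_i\le1$ and $\|\hat Z_i\|\le C\sqrt{\log n}$. If there is a candidate, then also*
$$N_0\le\hat N\le N\vee1,\qquad\sup_{\nu\in\mathcal V}|\hat\sigma(\nu)-\sigma(\nu)|\le\tau,\qquad\sup_D|\hat b_D-b_D|\le\tau.$$

*Proof.* The first two bounds follow from Lemma 5.2 and (5.5). Changes in $\mathcal N_0$ have size $\Delta-o(1)$, so they have candidates. As $\sqrt{\log n}=o(\zeta)$, the bounds on $\hat N$ follow.

By (5.5), $\|\psi(X_j-\hat\mu_{\hat I^+})-Y_j\|\le CB^{-16}$ for $j\in\hat I^+$. So $\|\hat\Xi-\Xi\|\le CB^{-14}$ on each block, while $\|\Xi\|\le CB^3$. With (5.4) and Lemma 5.4 we get $\|\hat c-c\|\le C\lambda$, and hence $|\hat\sigma-\sigma|\le C\lambda^{1/2}\le\tau$.

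If the covariances of two centered Gaussian vectors in $\mathbb R^k$ differ entrywise by at most $e$, then their expected maxima differ by at most $C\sqrt{e\log k}$ (Adler and Taylor, 2007, Theorem 2.2.5). By (5.7) and (5.8), restricting $G-\Pi_DG$ to the grid changes its expected norm by at most $C\rho^{-\theta/2}$. Therefore $|\hat b_D-b_D|\le C\sqrt{\lambda\log\rho}+C\rho^{-\theta/2}\le\tau$. ∎

We will take a union bound over up to $n$ changes, so an additive Gaussian approximation would not suffice. The following bound has a multiplicative error.

**Proposition 5.6.** *Fix $C_0$. For large $n$, all $i$ with $\|\delta_i\|\ge3\Delta/4$, all Borel sets $\mathcal A\subset C([0,1])$ and all $1\le x\le C_0\sqrt{\log n}$,*
$$\mathbb P(\Omega\cap\{\hat Z_i\in\mathcal A\})\le e^{\tau x^2}\,\mathbb P\big({\rm dist}(G,\mathcal A)\le\tau x\big)+e^{-x^2/\tau},$$
*where the distance is taken in the sup-norm.*

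*Proof.* We may assume $\mathcal A\neq\emptyset$. Put
$$s=\tau x/4,\qquad x'=x\sqrt{2/\tau},\qquad D=\lceil\tau^{-4/\theta}\rceil,\qquad\kappa=8x/\tau^2,\qquad A=\kappa(D+1)^2.$$
Then $\kappa s=x'^2$ and $A\le Cx\tau^{-10/\theta}$. Hence $A^2\lambda\le C\tau^2x^2$, and both $A$ and $x'$ are at most $\zeta$.

*Step 1: reduction to a martingale.* Let $Z=\sqrt{w_i}(\bar Y_{I_i^+}-\bar Y_{I_i^-})$. Partition both windows into blocks of lengths $l_q\in[L,2L]$, numbered in time order. Let $M_q$ be the variables of Lemma 5.4 for these blocks. Put $a_q=\pm\sqrt{w_i}/|I_i^\pm|$, according to the window, and $\tilde Z=\sum_qa_q\Pi_DM_q$. Then
$$\sum_qa_q^2l_q=1,\qquad|a_q|\le(\rho\log n)^{-1/2},\qquad A|a_q|\le B^{-15}.$$

Let $I$ be one of the two windows and $u=|I|$. Note that $Bx'\le B^{-14}\sqrt u$. Apply Lemma 5.1 with $x'$ to $Y_j$ on $I$, to $Y_j$ on the first and on the last $\lfloor B^{-4}u\rfloor$ indices of $I$, and to $Y_j-\Pi_DY_j$ on $I$. In the last case $v=C\tau^2$ by (5.8). Using Lemma 5.2, we obtain on $\Omega$, outside an event of probability $4e^{-x'^2}$,
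$$\sqrt u\,\|\bar Y_I\|\le Cx',\qquad\sqrt u\,\|\bar Y_{\hat I}-\bar Y_I\|\le CB^{-2}x',\qquad\sqrt u\,\|\bar Y_I-\Pi_D\bar Y_I\|\le C\tau^2x'.$$
The terms $g_j$ telescope within each window, so $\|\Pi_DZ-\tilde Z\|\le CB^{-15}$. Together with (5.5) and Lemma 5.5, this gives
$$\|\hat Z_i-\tilde Z\|\le C\tau^2x'\le s\tag{5.9}$$
on $\Omega$, outside an event of probability $8e^{-x'^2}$.

*Step 2: a test function that dominates its derivatives.* Identify $v\in\mathbb R^{D+1}$ with its linear interpolant. With a standard normal vector $\xi$ in $\mathbb R^{D+1}$, define
$$F^\circ(v)=\exp\{-\kappa({\rm dist}(v,\mathcal A)-s)_+\},\qquad F(v)=\mathbb EF^\circ\Big(v+\frac{\xi}{\kappa(D+1)}\Big).$$
The function $\log F^\circ$ is $\kappa$-Lipschitz. Therefore $|\log(F/F^\circ)|\le CD^{-1/2}\le C\tau^2$.

Differentiating the normal density and applying the Cauchy–Schwarz inequality bounds each partial derivative of $F$ of order $k\le3$ by $C(\kappa(D+1))^kF$. There are $(D+1)^k$ such derivatives. Thus $H=F$ satisfies
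$$H(v+u)\le e^{A\|u\|}H(v),\qquad\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}H|\le CA^kH\quad(k\le3).\tag{5.10}$$
Both properties are preserved under convolution with a probability measure.

*Step 3: replacement of the blocks.* Let $G_q$ be independent copies of $\Pi_DG$, and put
$$F_q(v)=\mathbb EF\Big(v+\sum_{q'>q}a_{q'}\sqrt{l_{q'}}\,G_{q'}\Big).$$
Each $F_q$ satisfies (5.10). Let $\mathbb E'$ be the conditional expectation given the errors before block $q$. Expand $\mathbb E'F_q(v+a_q\Pi_DM_q)$ and $F_{q-1}(v)=\mathbb EF_q(v+a_q\sqrt{l_q}G_q)$ around $v$.

The linear terms vanish. By Lemma 5.4 and (5.10), the quadratic terms differ by at most $Ca_q^2l_q\lambda A^2F_q(v)$. By (5.10), (5.7) and $\|M_q\|\le CB^5$, both remainders are at most
$$CA^3|a_q|^3B^{15}F_q(v)\le Ca_q^2l_q\lambda A^2F_q(v).$$
Also $F_q(v)\le CF_{q-1}(v)$, by the first part of (5.10) and Jensen's inequality. Hence
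$$\mathbb E'F_q(v+a_q\Pi_DM_q)\le\exp(Ca_q^2l_q\lambda A^2)\,F_{q-1}(v).$$
Iterating from the last block to the first gives $\mathbb EF(\tilde Z)\le e^{C\lambda A^2}\mathbb EF(\Pi_DG)$. By Step 2,
$$\mathbb EF^\circ(\tilde Z)\le e^{\tau x^2}\,\mathbb EF^\circ(\Pi_DG).$$

*Step 4: conclusion.* If $\hat Z_i\in\mathcal A$ and (5.9) holds, then $F^\circ(\tilde Z)=1$. By (5.7) and (5.8), $\|G-\Pi_DG\|\le s$ outside an event of probability $e^{-x'^2}$. Therefore
$$\mathbb EF^\circ(\Pi_DG)\le\mathbb P({\rm dist}(\Pi_DG,\mathcal A)\le2s)+e^{-\kappa s}\le\mathbb P({\rm dist}(G,\mathcal A)\le3s)+2e^{-x'^2}.$$
The additive errors sum to $(8+2e^{\tau x^2})e^{-2x^2/\tau}\le e^{-x^2/\tau}$. ∎

### 5.3 Proof of Theorem 4.2

A change of variables in the density of $\chi_k$ shows that
$$\mathbb P(\chi_k>(1+\tau)x)\le(1+\tau)^ke^{-\tau x^2}\,\mathbb P(\chi_k>x),\qquad x\ge0.\tag{5.11}$$
Standard tail bounds give $1\le x_D(N)\le C\sqrt{\log n}$ for $D\le\log\rho$ and $N\le n$. For fixed $D$ they give $x_D(N)=\sqrt{2\log N}+o(1)$ as $N\to\infty$.

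We work on $\Omega$. By (2.1), the detector of the $i$th change is
$$\hat T_i(x):=\hat\Gamma(\hat\delta_i,\hat w_i,x)=\max_{\nu\in\mathcal V}\big\{\sqrt{\hat w_i}(\nu(\delta_i)-\Delta)+\nu(\hat Z_i)-x\hat\sigma(\nu)\big\}.\tag{5.12}$$
It is nonincreasing in $x$.

**Proof of (i).** By Lemma 5.5, the candidate of an irrelevant change outside $\mathcal N_0$ has $\|\hat\delta_i\|<\Delta$, so it is not selected. This settles the case $N_0=0$.

Now let $i\in\mathcal N_0$, and suppose that (2.2) holds for some $D$. Put $x=x_D(N_0)\le\hat x_D$. By (5.12) and Lemma 5.5,
$$d(\hat Z_i,x)\ge\hat T_i(x)-\tau x>b_D+(\eta-2\tau)x.$$
Let $\mathcal A=\{f:d(f,x)>b_D+(\eta-2\tau)x\}$. If ${\rm dist}(G,\mathcal A)\le\tau x$, then
$$d(G,(1+\tau)x)\ge b_D+(\eta-C\tau)x>b_D.$$
Proposition 5.6, Lemma 5.3 and (5.11) now give
$$\mathbb P(\Omega\cap\{\hat Z_i\in\mathcal A\})\le(1+\tau)^{D+2}\,\mathbb P(\chi_{D+2}>x)+e^{-x^2/\tau}.$$
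We have $e^{-x^2/2}=\mathbb P(\chi_2>x)\le\mathbb P(\chi_{D+2}>x)$, $x\ge1$ and $\tau\log\rho\to0$. So the right side is $(1+o(1))\mathbb P(\chi_{D+2}>x)$, uniformly in $i$ and $D$. Summing over $i$ and $D$, the probability of a false selection is at most
$$\frac{(1+o(1))\,\alpha}{\log(eN_0)}+\frac4n.$$

**Proof of (ii).** If $i$ is relevant and not critical, then $\hat T_i(\hat x_1)\ge\zeta-C\sqrt{\log n}$. This exceeds $\hat b_1+\eta\hat x_1$, so $i$ is selected.

Let $i$ be critical and relevant. Fix $D$, put $x=x_D(N)\ge\hat x_D$, and let $y=O(\sqrt{\log n})$ satisfy $x+y\ge0$. We claim that, uniformly in $i$,
$$\Gamma_i(x+y)\ge2b_D+\tfrac32\eta(x+|y|)\quad\Longrightarrow\quad\mathbb P(\Omega\cap\{i\notin\hat{\mathcal R}\})\le(1+o(1))\bar\Phi(y).\tag{5.13}$$

By (2.1), there is a nonrandom $\nu\in\mathcal V$ with
$$\sqrt{w_i}(\nu(\delta_i)-\Delta)=\Gamma_i(x+y)+(x+y)\sigma(\nu).$$
If $i$ is not selected, then $\hat T_i(x)\le b_D+\tau+\eta x$. Insert $\nu$ in (5.12) and use Lemma 5.5. With $x_*=y\vee1$ this gives
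$$-\nu(\hat Z_i)\ge y\sigma(\nu)+(\eta/2-C\tau)(x+|y|)\ge y\sigma(\nu)+\eta x_*/4.$$
By Proposition 5.6, applied with $x_*$, the probability of this event is at most
$$e^{\tau x_*^2}\,\mathbb P\big(-\nu(G)\ge y\sigma(\nu)+\eta x_*/5\big)+e^{-x_*^2/\tau}\le e^{\tau x_*^2}\,\bar\Phi(y+\tau x_*)+e^{-x_*^2/\tau}.$$
This also holds if $\sigma(\nu)=0$, since the Gaussian probability is then zero. The right side is at most $(1+o(1))\bar\Phi(y)$. For $y\le1$ this is clear, and for $y>1$ it follows from (5.11) with $k=1$. This proves (5.13).

Recall that $\Gamma_i$ is nonincreasing and $C$-Lipschitz.

(a) Take $D=1$ and $y=\sqrt{2\log J}+t$ with a fixed $t>0$. Then $x+y\le z+C+t$, so (5.13) applies to all $i\in\mathcal J$ for large $n$. Since $J\bar\Phi(y)\le e^{-t^2/2}$ and $t$ is arbitrary, the claim follows.

(b) Here $N\ge J\to\infty$. Fix $D$ with $2b_D<\liminf\underline\Gamma(0)$, and take $y=\sqrt{2\log J}$. Then $x+y=z+o(1)$, so (5.13) applies. Finally, $J\bar\Phi(y)\le1/y\to0$.

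(c) Fix $D$ with $2b_D<\liminf\underline\Gamma(y)$. As $x=z+o(1)$, (5.13) applies with the given $y$. ∎

### 5.4 Proof of Theorem 4.3

Since $\Gamma(\delta,w,a)\le0$, there is $g\in\mathcal H$ with $\|\delta-g\|\le\Delta$ and $0<a':=\sqrt w\|g\|_{\mathcal H}\le a$. It satisfies $\sqrt w\|g\|\le\sigma_{\max}a\le\zeta/2$, and in particular $\|g\|\to0$.

Divide the first $N(\ell+\ell')$ indices into $N$ groups. In group $q$, let the mean be $(q-1)(\delta+\Delta/4)$ on the first $\ell$ indices, and this function plus $\delta$ on the next $\ell'$. After the last group, let the mean be $N(\delta+\Delta/4)$.

Put $u=\ell\wedge h$ and $u'=\ell'\wedge h$. Given $\omega\in\{0,1\}^N$ with $J$ ones, modify every group with $\omega_q=0$ as follows. Add $wg/u$ to the $u$ means before its central change, and subtract $wg/u'$ from the $u'$ means after it. Its central jump becomes $\delta-g$.

The resulting mean sequence belongs to $\mathcal M$:

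- Assumption (A5) holds by the conditions on $\ell$, $\ell'$ and $N$.
- All other jumps have size $\Delta/4+o(1)$ or $o(1)$. They are below $\Delta/2$ and are not critical.
- Jumps of size $\Delta/4+o(1)$ are visible. Jumps of size $o(1)$ are at distance exactly $h$ from the adjacent central change. So (A6) holds.
- All central changes have $w_i=w$, and their sizes are within $\|g\|$ of $\Delta$. They are critical, and those with $\omega_q=0$ form $\mathcal N_0$.

Central changes are at least $2\rho\log n$ apart. Hence any set within Hausdorff distance less than $\rho\log n$ of $S_{\rm rel}$ determines $\omega$.

The modification of one group has squared Cameron–Martin norm $(w^2/u+w^2/u')\|g\|_{\mathcal H}^2=a'^2$. By the Cameron–Martin formula, the likelihood of $\omega$ is proportional to $\exp(a'\sum_q\omega_qU_q)$, where the $U_q$ are independent $\mathcal N(a'\omega_q,1)$ statistics. Under the uniform prior on $\omega$, the Bayes rule chooses the $J$ largest $U_q$. Its probability of success is the right side of (4.1) with $a'$ in place of $a$. Since $a'\le a$, this proves (4.1).

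Part (a) is immediate. For (b) and (c), recall that the maximum of $k$ independent standard normal variables is $\sqrt{2\log k}+o_{\mathbb P}(1)$ as $k\to\infty$, and note that $\sqrt{2\log(N-J)}=\sqrt{2\log N}+o(1)$.

In (b), the Lipschitz property of $\Gamma$ allows the choice $a=z-\varepsilon$ for some fixed $\varepsilon>0$. The bound (4.1) becomes $\mathbb P(-\varepsilon+o_{\mathbb P}(1)>0)$, which tends to zero. In (c), the choice $a=z+y$ gives $\mathbb P(\xi_1+y+o_{\mathbb P}(1)>0)$, which tends to $\Phi(y)$. ∎
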